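# On the Optimal Test Channels for Finite-Alphabet Sources with Delayed Feed-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkataramanan and Pradhan gave a sufficient condition for a test channel to achieve the rate-distortion function of a source with feed-forward. We give a necessary and sufficient condition for stationary test channels. It covers all stationary ergodic sources with finite source and reconstruction alphabets, all finite delays, and all additive distortion measures with summable memory, wherever the rate is positive and the distortion exceeds its minimum. The proof shows that the rate-distortion problem and a one-step dual problem both have stationary optimizers. For a fixed Markov source, finite-window distortion measure and delay, with rational data, we then evaluate the rate-distortion function to accuracy $\epsilon$ in time polynomial in $1/\epsilon$, away from the minimum distortion. Two examples with Hamming distortion are worked out. For the binary symmetric Markov source we find, at each delay, the exact range in which the Shannon lower bound is tight. For a family of run-length-limited sources we find the whole rate-distortion curve, at a delay matched to the run-length constraint.

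## I. Introduction

A decoder often learns the true values of a source after it has had to estimate them. If the source has memory, these late observations can lower the rate needed for the samples still to come. This is source coding with feed-forward. The encoder sends one index for a whole block, and with delay $k$ the decoder forms $\hat X_t$ from that index and the source samples up to time $t-k$.

Weissman and Merhav [1] studied the problem as one of competitive prediction. Venkataramanan and Pradhan [2] expressed the rate-distortion function as a multi-letter optimization of directed information. To evaluate it, they showed that a stationary ergodic test channel is optimal if the distortion measure is matched to it in a specific way [3, Theorem 2], [4]. Naiss and Permuter [5] gave block approximations that converge to the rate-distortion function, together with a dual program for each block length. The size of these programs is exponential in the block length. Simeone and Permuter [6] obtained single-letter formulas for a hidden Markov model with delay at most one. Their lossy result for longer delays is an achievable rate.

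The matching condition of [3] is not necessary. For the binary symmetric Markov source with Hamming distortion, we will see that it holds only where the Shannon lower bound is tight. In this paper we characterize the optimal stationary test channels exactly, for finite alphabets and additive distortion measures with summable memory. The new condition adds a bounded potential, which values the reconstruction symbols that are already fixed but not yet scored. It also becomes an inequality off the support of the test channel. The main work is to prove that such a potential always exists.

The characterization gives a polynomial-time evaluation method for Markov sources with finite-window distortion at any fixed delay. It also gives exact solutions in cases where no finite-order Markov test channel is optimal. We do not treat the channel coding results of [3].

## II. Source Coding with Feed-Forward

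### A. Problem Formulation

The source $X$ is a two-sided stationary ergodic process with law $P$ on a finite alphabet $\mathcal X$. The reconstruction alphabet $\hat{\mathcal X}$ is finite, and the delay is an integer $k\ge1$. We write $x_i^j=(x_i,\dots,x_j)$, and $x^t=(\dots,x_{t-1},x_t)$ for an *infinite* past. Logarithms are natural. We fix a version of $P(x_1|x^0)$ and compute one-step conditional expectations as finite sums against it.

**Definition 1.** A code of length $N$ with $M$ indices consists of an encoder $X_1^N\mapsto J\in\{1,\dots,M\}$ and decoders $(J,X_1^{t-k})\mapsto\hat X_t$, for $1\le t\le N$.

**Definition 2.** Given distortion measures $d_N$, the pair $(R,D)$ is *achievable* if, for every $\delta>0$ and all large $N$, some code satisfies $\log M\le N(R+\delta)$ and
$$\Pr\{d_N(X_1^N,\hat X_1^N)>D+\delta\}\le\delta.$$
The infimum of the rates achievable at distortion $D$ is $R_k(D)$.

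It is convenient to put
$$u_t=\hat x_{t+k-1}.$$
This is the last symbol that the decoder must fix without knowing $x_t$. We assume the following throughout.

**Assumption (additive distortion with summable memory).** There is a continuous function $e$ of the two pasts such that
$$\sup_{x,u}\Big|d_n(x_1^n,\hat x_1^n)-\frac1n\sum_{t=1}^n e(x^t,u^t)\Big|\to0,\qquad \sum_{j\ge1}\operatorname{var}_j e<\infty. \tag{1}$$
Here $\operatorname{var}_j f$ is the supremum of $|f(x^0,u^0)-f(x^0,\tilde u^0)|$ over all $x^0$ and all $u^0,\tilde u^0$ that agree in their last $j$ symbols. We set $\|e\|=\max|e|$ and $b_j=\sum_{i>j}\operatorname{var}_i e$.

Every sliding-window distortion measure satisfies (1), including that of the stock-market example in [3]. If $e$ involves only the last $r+1$ symbols of $u$, then $b_r=0$. A per-letter measure $d(x_t,\hat x_t)$ has $r=k-1$.

A *test channel* is a stationary joint law $\nu$ of $(X,U)$ whose $X$-marginal is $P$. It need not be ergodic. Its rate and distortion are
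$$I(\nu)=H(X_1|X^0)-H_\nu(X_1|X^0,U^1),\qquad D(\nu)=E_\nu\,e(X^1,U^1). \tag{2}$$
Thus $I(\nu)$ is the limit of the normalized $k$-delay directed information $\frac1n\sum_{t\le n}I(\hat X_1^{t+k-1};X_t|X_1^{t-1})$. The *backward channel* of $\nu$ is $W_\nu(x_1|x^0,u^1)=\nu(x_1|x^0,u^1)$. Let $D_{\min}=\min_\nu D(\nu)$.

We need only the direct half of the known coding theorem.

**Theorem 1** ([2]; see also [3, Theorem 1]). *If the test channel $\nu$ is ergodic, then $(I(\nu),D(\nu))$ is achievable.*

### B. Characterizing the Optimal Test Channels

Theorem 2 of [3] states that an ergodic test channel $\nu$ is optimal if, for some $c>0$ and all large $n$,
$$d_n(x_1^n,\hat x_1^n)=-\frac cn\log\prod_{t=1}^n\nu\big(x_t\,\big|\,x_1^{t-1},\hat x_1^{\min(t+k-1,n)}\big)+d_0(x_1^n). \tag{3}$$
That result does not require (1). It gives no conclusion when (3) fails, which leads to the following question.

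*Exactly which distortion measures make a given test channel optimal?*

For memoryless sources without feed-forward, the Kuhn–Tucker conditions give the answer [7]–[9]. Under (1), the answer with memory and feed-forward is as follows.

**Theorem 2.** *Let $X$ be stationary and ergodic, let both alphabets be finite, and let (1) hold. Let $\nu$ be a test channel with $I(\nu)>0$ and $D(\nu)>D_{\min}$. Then $I(\nu)=R_k(D(\nu))$ if and only if there are a number $c>0$, an integrable function $d_0(x^1)$, a bounded measurable function $V(x^0,u^0)$, and a version $W$ of the backward channel of $\nu$ such that*
$$e(x^1,u^1)\ \ge\ -c\log W(x_1|x^0,u^1)+d_0(x^1)+V(x^1,u^1)-V(x^0,u^0) \tag{4}$$
*for $P$-almost every $x^1$ and all $u^1$, with equality $\nu$-almost surely.*

*One choice of $(c,d_0,V,W)$ serves all optimal test channels with the same distortion. It can be made with $|V|\le b_0$ and $\operatorname{var}_jV\le b_j$ for all $j$.*

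For a per-letter distortion measure, the potential $V$ can therefore be taken to depend on the reconstruction only through the $k-1$ pending symbols $\hat x_1^{k-1}$. Summing (4) over time makes $V$ telescope and leaves an inequality of the same shape as (3).

We deduce Theorem 2 from a duality theorem.

**Definition 3.** A *certificate* at slope $\lambda\ge0$ is a pair $(\psi,\phi)$, with $\psi(x^1)$ integrable and $\phi(x^0,u^0)$ bounded and measurable, such that
$$K(x_1|x^0,u^1)=P(x_1|x^0)\exp\{\psi(x^1)-\lambda e(x^1,u^1)+\phi(x^1,u^1)-\phi(x^0,u^0)\}$$
satisfies
$$\sum_{x_1}K(x_1|x^0,u^1)\le1\quad\text{for $P$-almost every $x^0$ and all $u^1$.} \tag{5}$$

Let $F(\lambda)=\inf_D\,[R_k(D)+\lambda D]$.

**Theorem 3.** *Let $X$ be stationary and ergodic, let both alphabets be finite, and let (1) hold. For $D\ge D_{\min}$,*
$$R_k(D)=\min_{\nu:\,D(\nu)\le D}I(\nu)=\sup_{\lambda\ge0}\,[F(\lambda)-\lambda D]. \tag{6}$$
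*For every $\lambda\ge0$,*
$$F(\lambda)=\max\{E\psi:\ (\psi,\phi)\text{ is a certificate at slope }\lambda\}. \tag{7}$$
*Some maximizer has $\psi$ bounded and*
$$|\phi|\le\lambda b_0,\qquad \operatorname{var}_j\phi\le\lambda b_j\quad(j\ge0). \tag{8}$$

Formula (7) is a stationary, one-step counterpart of the block dual in [5, Theorem 6]. Potentials also occur in duality bounds on feedback capacity [10], and Varshney [11] uses them in a sufficient matching condition for finite-state channels. Our construction borrows the first-order condition for log-optimal portfolios [12] and the dual price paths of von Neumann–Gale growth models [13], [14]. The potential plays the role of a sub-action in ergodic optimization [15].

The proof uses three lemmas.

**Lemma 1.** *Let $(\psi,\phi)$ be a certificate at slope $\lambda$.*

*(a) Every test channel satisfies $I(\nu)+\lambda D(\nu)\ge E\psi$. Equality holds if and only if $W_\nu(\cdot|X^0,U^1)=K(\cdot|X^0,U^1)$ $\nu$-almost surely.*

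*(b) Every achievable pair satisfies $R+\lambda D\ge E\psi$.*

*Proof.* (a) By stationarity, the two $\phi$ terms have the same mean. Hence
$$I(\nu)+\lambda D(\nu)-E\psi=E_\nu\log\frac{W_\nu(X_1|X^0,U^1)}{K(X_1|X^0,U^1)}.$$
The right side is the mean relative entropy of a probability vector with respect to a vector of mass at most one. It is nonnegative, and it vanishes exactly when the two agree almost surely.

(b) Fix a code of length $N$. For each index $j$, let $u(j)$ be the decoder's output, extended by a fixed letter outside the block. Then $u^t(j)$ is a function of $X^{t-1}$. Applying (5) successively shows that
$$T_j=\prod_{t=1}^N\frac{K(X_t|X^{t-1},u^t(j))}{P(X_t|X^{t-1})}$$
has mean at most one. Markov's inequality and a union bound give
$$\Pr\{\log T_J>\log M+N\delta\}\le\exp(-N\delta).$$
By (1), the ergodic theorem and the boundedness of $\phi$, the quantity $\frac1N\log T_J+\lambda d_N$ tends to $E\psi$ in probability. The codes of Definition 2 therefore give $E\psi\le R+2\delta+\lambda(D+\delta)$ for every $\delta\in(0,1)$. ∎

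Next we introduce a finite-horizon problem. Fix $\lambda$ and $n$, and let $\bar u^0$ be a constant past. A *strategy* is a causal kernel
$$Q(u_1^n|x)=\prod_{t=1}^nQ_t(u_t|u_1^{t-1},x^{t-1}).$$
Put $L_t(u^t)=\exp\{-\lambda e(X^t,u^t)\}$ and
$$z_t(u_1^t)=Q(u_1^t|X)\prod_{i\le t}L_i(\bar u^0u_1^i),\qquad Z_t=\sum_{u_1^t}z_t(u_1^t),\qquad Z_0=1.$$
Define
$$\Lambda_n=\min_Q E[-\log Z_n]. \tag{9}$$

The minimum is attained. Indeed, causality says that the marginal of $Q$ on $u_1^t$ is a function of $x^{t-1}$, which is a linear condition. So the arrays $Q(u_1^n|\cdot)$ form a closed, bounded, convex subset of an $L^2$ space, and this set is weakly compact. The variable $Z_n$ is linear in $Q$ and bounded away from $0$ and $\infty$. The objective is therefore convex and continuous, hence weakly lower semicontinuous.

In the next two proofs, $Q$ is a minimizer.

**Lemma 2.** *There is a certificate with $\psi$ bounded that satisfies (8) and $E\psi\ge\limsup_n\Lambda_n/n$.*

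*Proof.* Let $Z_n'$ belong to any other strategy. Differentiating the objective along the segment from $Q$ to that strategy gives
$$E[Z_n'/Z_n]\le1. \tag{10}$$
For arbitrary pasts $u^t$, define $X^t$-measurable variables $G_t(u^t)$ by
$$G_n(u^n)=1/Z_n,\qquad G_{t-1}(u^{t-1})=\max_{u_t}E\big[L_t(u^t)G_t(u^t)\,\big|\,X^{t-1}\big]. \tag{11}$$
Two pasts that agree in their last $j$ symbols agree in their last $j+1$ once a common letter is appended. Since $\operatorname{var}_{j+1}e+b_{j+1}=b_j$, backward induction gives
$$\operatorname{var}_j\log G_t\le\lambda b_j\qquad(j\ge0). \tag{12}$$

The strategy that starts at $\bar u^0$ and always picks a maximizer in (11) has $E[Z_n'/Z_n]=EG_0(\bar u^0)$. By (10), $EG_0(\bar u^0)\le1$. Now let
$$N_t=\sum_{u_1^t}z_t(u_1^t)\,G_t(\bar u^0u_1^t).$$
By (11), $N_t$ is a supermartingale. It ends at $N_n=1$, so $N_t\ge1$. Also $EN_t\le EN_0\le1$. Hence $N_t=1$ almost surely for every $t$.

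Put
$$\psi_t=\log(Z_{t-1}/Z_t),\qquad \phi_t(u^t)=\log\big(Z_tG_t(u^t)\big).$$
Then $|\psi_t|\le\lambda\|e\|$ and $\sum_tE\psi_t=\Lambda_n$. The identity $N_t=1$ says that a weighted average of the values of $\exp\phi_t$ equals one. Together with (12), this shows that $\phi_t$ satisfies (8), after we set it to zero on a null set of source pasts. The recursion (11) gives
$$E\big[\exp\{\psi_t-\lambda e(X^t,u^t)+\phi_t(u^t)-\phi_{t-1}(u^{t-1})\}\,\big|\,X^{t-1}\big]\le1. \tag{13}$$

Regard $\psi_t$ and $\phi_t$ as functions of one-sided pasts. Since $P$ is stationary, all $n$ inequalities (13) can be read at time $1$. Since the exponential is convex, we may average their exponents. The averages $\frac1n\sum_{t=1}^n\phi_t$ and $\frac1n\sum_{t=0}^{n-1}\phi_t$ differ by at most $2\lambda b_0/n$. It follows that
$$\Big(\frac1n\sum_{t=1}^n\psi_t-\frac{2\lambda b_0}{n},\ \ \frac1n\sum_{t=0}^{n-1}\phi_t\Big)$$
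is a certificate. Its value is $(\Lambda_n-2\lambda b_0)/n$.

All these certificates lie in the set $\mathcal C$ of certificates that satisfy (8) and $|\psi|\le\lambda(\|e\|+2b_0)$. View $\mathcal C$ as a subset of $L^2(P)\times L^2(P\otimes\vartheta)$, where $\vartheta$ is the uniform i.i.d. law of $u^0$. It is bounded and convex.

It is also closed. A convergent sequence in $\mathcal C$ has a subsequence that converges almost everywhere. For almost every $x^0$, the potentials then converge on a dense set of pasts $u^0$. They are equicontinuous by (8), so they converge uniformly in $u^0$. Thus (5) and the bounds pass to the limit.

Hence $\mathcal C$ is weakly compact, and $E\psi$ attains its maximum on $\mathcal C$. This maximum is at least $(\Lambda_n-2\lambda b_0)/n$ for every $n$. ∎

**Lemma 3.** *Some test channel satisfies $I(\nu)+\lambda D(\nu)\le\liminf_n\Lambda_n/n$.*

*Proof.* Given $X$, draw $U_1^n$ from the law $z_n/Z_n$. At all other times let $U_t$ be the letter of $\bar u^0$. Call the joint law $\mu$. By construction,
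$$\Lambda_n=E_\mu\log\frac{\mu(U_1^n|X)}{Q(U_1^n|X)}+\lambda\sum_{t=1}^nE_\mu e(X^t,U^t).$$
The law $z_n/Z_n$ depends on $X$ only through $X^n$. Expand $\mu(x_1^n,u_1^n|X^0)$ by the chain rule in the order $u_1,x_1,u_2,x_2,\dots$. The first term becomes
$$\sum_{t=1}^nE_\mu\log\frac{\mu(X_t|X^{t-1},U^t)}{P(X_t|X^{t-1})}+\sum_{t=1}^nE_\mu\log\frac{\mu(U_t|X^{t-1},U^{t-1})}{Q_t(U_t|U_1^{t-1},X^{t-1})}.$$
The second sum consists of relative entropies and is nonnegative.

Use (2) to define $I$ and $D$ on all joint laws with $X$-marginal $P$, stationary or not. Conditional entropy given an infinite past is an infimum of continuous concave functions of the law. So $I$ is convex and weakly lower semicontinuous. The functional $D$ is affine and continuous.

Let $\nu_n$ be the average of the $n$ shifts of $\mu$ that bring the times $1,\dots,n$ to time $1$. By convexity, $I(\nu_n)+\lambda D(\nu_n)\le\Lambda_n/n$. Every weak limit point of $(\nu_n)$ is stationary and has $X$-marginal $P$. Take one along a subsequence that attains the lower limit. ∎

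*Proof of Theorem 3.* Lemmas 1(a), 2 and 3 give
$$\min_\nu\,[I(\nu)+\lambda D(\nu)]=\lim_n\frac{\Lambda_n}{n}=\max_{(\psi,\phi)}E\psi, \tag{14}$$
with a maximizer of the stated form. Call this number $F^*(\lambda)$.

Let $R^*(D)=\min\{I(\nu):D(\nu)\le D\}$, with value $+\infty$ below $D_{\min}$. The test channels form a compact convex set, so the minimum is attained. For the same reason, $R^*$ is convex, nonincreasing and lower semicontinuous. Therefore $R^*(D)=\sup_{\lambda\ge0}[F^*(\lambda)-\lambda D]$. Lemma 1(b) now gives $R_k\ge R^*$.

For the reverse inequality, note that the achievable region is closed. It is also convex, because (1) and stationarity allow time sharing between two codes.

Decompose a test channel $\nu$ into its ergodic components. Almost every component has $X$-marginal $P$, since $P$ is ergodic. The distortion $D(\nu)$ is the mean of the component distortions. The same holds for $I(\nu)$: up to null sets, invariant events are determined by $(X^0,U^0)$, so conditioning on the component does not change $H_\nu(X_1|X^0,U^1)$.

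By Theorem 1, $(I(\nu),D(\nu))$ is then a barycenter of achievable pairs, and so it is achievable. Thus $R_k=R^*$ and $F=F^*$. ∎

*Proof of Theorem 2.* Suppose that (4) holds, with equality $\nu$-almost surely. Put
$$\lambda=1/c,\qquad \psi=\lambda d_0-\log P(x_1|x^0),\qquad \phi=\lambda V.$$
Then (4) says that $K\le W$, so $(\psi,\phi)$ is a certificate. Taking expectations in the equality gives $I(\nu)+\lambda D(\nu)=E\psi$. Lemma 1(b) and (6) yield $I(\nu)=R_k(D(\nu))$.

Conversely, let $\nu$ be optimal. Since $D(\nu)>D_{\min}$, the convex function $R_k$ has a subgradient $-\lambda$ at $D(\nu)$. Since $R_k$ is positive there and vanishes for large $D$, we have $\lambda>0$. Every optimal test channel with this distortion satisfies $I+\lambda D=F(\lambda)$.

Take a maximizing certificate from Theorem 3. By Lemma 1(a), the backward channel of each such test channel equals $K$ almost surely. Put
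$$c=1/\lambda,\qquad d_0=c\,[\psi+\log P(x_1|x^0)],\qquad V=c\,\phi,\qquad W=K\Big/\sum_{x_1}K.$$
By (5), $W\ge K$, which is (4). Under each of the optimal test channels, $K$ has mass one almost surely. So $W$ is a version of its backward channel, and (4) is almost surely an equality. The bounds on $V$ follow from (8). ∎

### C. Markov Sources with Arbitrary Delay

An optimal certificate may depend on the whole source past, even for a Markov source. For a finite-window distortion measure, however, (8) confines $\phi(x^0,\cdot)$ to a cube of fixed dimension. Quantizing this cube gives a finite linear program.

Let $X$ be a stationary ergodic Markov source of order $m\ge1$, and let $e$ depend only on $x_{t-m}^t$ and $u_{t-r}^t$. Let $\mathcal S$ be the set of source $m$-blocks of positive probability. Write $s\circ x$ for the block that follows $s$ when $x$ is emitted. For $w\in\hat{\mathcal X}^{r+1}$, let $w^-$ and $w^+$ be its first and last $r$ symbols.

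Given $\delta>0$, let $\mathcal G$ be the set of functions $g:\hat{\mathcal X}^r\to\delta\mathbb Z$ with $|g|\le\lambda b_0+\delta$. For $s\in\mathcal S$, $g\in\mathcal G$ and $\mathbf g=(g_x)_{x\in\mathcal X}\in\mathcal G^{\mathcal X}$, let $\rho(s,g,\mathbf g)$ be the maximum of $\sum_xP(x|s)\psi_x$ subject to
$$\sum_xP(x|s)\exp\{\psi_x-\lambda e(s,x,w)+g_x(w^+)-g(w^-)\}\le1\quad\text{for all }w. \tag{15}$$
This is the dual form of a memoryless rate-distortion problem [7].

Let $F_\delta(\lambda)$ be the maximum of $\sum f(s,g,\mathbf g)\rho(s,g,\mathbf g)$ over probability vectors $f$ that satisfy, for all $(s',g')$,
$$\sum_{\mathbf g}f(s',g',\mathbf g)=\sum_{s,g,\mathbf g,x}f(s,g,\mathbf g)\,P(x|s)\,\mathbf 1\{s\circ x=s',\ g_x=g'\}. \tag{16}$$

**Corollary 1.** *For the Markov source and finite-window distortion measure above,*
$$F_\delta(\lambda)\le F(\lambda)\le F_\delta(\lambda)+\delta.$$
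*The linear program has at most $|\mathcal S|\,(2\lambda b_0/\delta+3)^{(|\mathcal X|+1)|\hat{\mathcal X}|^r}$ variables.*

*Fix the delay, rational transition probabilities, rational values of $e$, and $\kappa>0$. Then for rational $D\ge D_{\min}+\kappa$, the value $R_k(D)$ can be computed within $\epsilon$ in time polynomial in $1/\epsilon$.*

*Proof.* Take a maximizing certificate that satisfies (8). Its potential depends only on the last $r$ symbols of $u$. Round $\phi(x^0,\cdot)$ down to $g[x^0]\in\mathcal G$. Rounding raises each exponent in (5) by at most $\delta$. So $\psi_x=\psi(x^0x)-\delta$ is feasible in (15) for the triple
$$\big(x_{1-m}^0,\ g[x^0],\ (g[x^0x])_x\big).$$
The law of this triple satisfies (16), by stationarity and the Markov property. Hence $F_\delta\ge F-\delta$.

Conversely, let $f$ satisfy (16). Define a Markov chain $\Xi_t=(S_t,g^{(t)},\mathbf g^{(t)})$ as follows. Draw $X_{t+1}$ from $P(\cdot|S_t)$, set $S_{t+1}=S_t\circ X_{t+1}$, and let $g^{(t+1)}$ be the entry of $\mathbf g^{(t)}$ indexed by $X_{t+1}$. Then draw $\mathbf g^{(t+1)}$ from $f(\cdot|S_{t+1},g^{(t+1)})$.

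By (16), $f$ is invariant. Take the two-sided stationary chain. Its output $X$ has law $P$, because the source chain on $\mathcal S$ is irreducible. Let $\psi^*(\Xi_0,\cdot)$ be a maximizer in (15), and put
$$\psi(X^1)=E[\psi^*(\Xi_0,X_1)|X^1],\qquad \phi(X^0,\cdot)=E[g^{(0)}|X^0].$$
Given $X^0$, the variables $X_1$ and $\Xi_0$ are independent, so $\phi(X^0,\cdot)=E[g^{(0)}|X^1]$. By stationarity, $\phi(X^1,\cdot)=E[g^{(1)}|X^1]$. Jensen's inequality, applied conditionally on $X^1$, now turns (15) into (5). This certificate has value $\sum f\rho$, so $F_\delta\le F$.

The count of variables is immediate. For the last claim we may assume $D\le\|e\|$, since otherwise $R_k(D)=0$. Because $R_k(D_{\min})\le\log|\mathcal X|$, the supremum in (6) is attained at some $\lambda\le\kappa^{-1}\log|\mathcal X|$. By (14), $F(\lambda)-\lambda D$ is $2\|e\|$-Lipschitz in $\lambda$.

It therefore suffices to solve $O(1/\epsilon)$ linear programs with $\delta$ of order $\epsilon$. Each coefficient $\rho$ is the value of a convex program of fixed dimension with bounded data, and it is needed only within $O(\epsilon)$. All these steps take time polynomial in $1/\epsilon$. ∎

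No mixing rate or positivity of the transition probabilities is assumed. The degree of the polynomial grows exponentially with the delay.

## III. Examples

Both examples use binary alphabets and Hamming distortion. We write $h$ for the binary entropy function and $\beta=\exp(-\lambda)$.

### A. Binary Symmetric Markov Source

Let the source change value with probability $p\in(0,\frac12)$, and put $\theta=p/(1-p)$. With delay one, the rate-distortion function is $h(p)-h(D)$ for all $D\le p$ [1]. Without feed-forward, Gray [16] showed that the same formula holds up to
$$D_\infty=\tfrac12\big(1-\sqrt{1-\theta^2}\big).$$
We find the threshold at every delay, following Gray's method of inverting the backward channel and examining alternating words.

For $0<D\le p$, take $\beta=D/(1-D)$ and define
$$\alpha_0=1,\qquad\alpha_1=\theta-\beta,\qquad\alpha_{j+1}=\theta(1-\beta)\alpha_j-\beta(1-\theta^2)\alpha_{j-1}.$$

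**Proposition 1.** *For $0<D\le p$, we have $R_k(D)\ge h(p)-h(D)$, with equality if and only if $\alpha_1,\dots,\alpha_k\ge0$. The distortions with equality form an interval $(0,D_k]$, where $p=D_1>D_2>\cdots$ and*
$$D_k-D_\infty\sim\frac{\pi^2\theta^2\sqrt{1-\theta^2}}{4k^2}\qquad(k\to\infty).$$

*Proof.* Let $B$ be the binary symmetric channel with crossover probability $D$. The choice $\phi=0$, $\psi=\log[(1-D)/P(x_1|x_0)]$ is a certificate with $K=B(x_1|\hat x_1)$. It gives the lower bound.

Let $\sigma_j(\cdot|x_0)$ be the unique signed measure whose image under $B^{\otimes j}$ is the law of $X_1^j$ given $X_0=x_0$. We first show that equality holds exactly when $\sigma_k\ge0$.

If equality holds, Theorem 3 supplies an optimal $\nu$, and Lemma 1(a) gives $W_\nu=B$. Hence $\nu(x_t|X^{t-1},\hat X_1^k)=B(x_t|\hat X_t)$ for $1\le t\le k$. So $\sigma_k(\cdot|X_0)$ is the law of $\hat X_1^k$ given $X^0$, and it is nonnegative.

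Conversely, let $\sigma_k\ge0$. The definition of $\sigma_k$ gives
$$\sum_{y_k}\sigma_k(y_1^k|x_0)=\sigma_{k-1}(y_1^{k-1}|x_0),\qquad \sum_{y_1}\sigma_k(y_1^k|x_0)B(x_1|y_1)=P(x_1|x_0)\,\sigma_{k-1}(y_2^k|x_1).$$
From the state $(X_t,\hat X_{t+1}^{t+k-1})$, draw $\hat X_{t+k}$ according to $\sigma_k/\sigma_{k-1}$, and then draw $X_{t+1}$ from $B(\cdot|\hat X_{t+1})$. Start from the law $P(x_0)\sigma_{k-1}(\cdot|x_0)$. The two identities show inductively that the pending symbols have law $\sigma_{k-1}(\cdot|X_t)$ given $X_0^t$, and that $X$ is the given source. The chain is therefore stationary. It has distortion $D$ and rate $h(p)-h(D)$.

Next we decide when $\sigma_k\ge0$. Up to a positive factor,
$$\sigma_j(y_1^j|x_0)=E\Big[\prod_{t=1}^j(-\beta)^{\mathbf 1\{X_t\ne y_t\}}\,\Big|\,X_0=x_0\Big].$$
Put $y_0=x_0$. Split this expectation into a part $A$ from $X_{j+1}=y_j$ and a part $A\xi$ from $X_{j+1}\ne y_j$. Initially $A=1-p$ and $\xi=\theta$. Repeating the last symbol gives mass $A(1-\beta\xi)$, and changing it gives mass $A(\xi-\beta)$.

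If $A>0$ and $\beta\le\xi\le\theta$, both masses are nonnegative and the new $A$ is positive. The new ratio is $(\theta-\zeta)/(1-\theta\zeta)$, where $\zeta=\beta\xi$ after a repeat and $\zeta=\beta/\xi$ after a change. This ratio is at most $\theta$ and decreases in $\zeta$. By induction, the alternating word has the smallest ratio at each length, as long as its masses stay nonnegative. Hence $\sigma_k\ge0$ exactly when the alternating words of length at most $k$ have nonnegative mass.

Along the alternating word, the column vector $(A,A\xi)$ is multiplied at each step by
$$(1-p)\begin{pmatrix}-\theta\beta&1\\-\beta&\theta\end{pmatrix}.$$
By the Cayley–Hamilton theorem, its masses are $(1-p)^j\alpha_j$. This proves the criterion. The admissible $D$ form an interval, because $B$ factors through every binary symmetric channel with smaller crossover probability.

For $D>D_\infty$, define $\omega,\chi\in(0,\pi/2)$ by
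$$\sin^2\omega=\frac{4D(1-D)-\theta^2}{4D(1-D)(1-\theta^2)},\qquad \chi=\arg\big(1-\sqrt{\beta(1-2p)}\,\exp(-i\omega)\big).$$
Solving the recurrence shows that $\alpha_j$ is a positive multiple of $\sin((j+1)\omega+\chi)$. The criterion becomes $(k+1)\omega+\chi\le\pi$. It holds just above $D_\infty$, and it is an equality at $D_k$. Thus $D_{k+1}<D_k$.

Since $\chi=O(\omega)$, we have $\omega\sim\pi/k$ at $D_k$. The formula for $\sin^2\omega$ then gives the asymptotics. ∎

This example shows how far (3) reaches. If (3) holds for all pairs of blocks, the product in it equals $f(x_1^n)B^{\otimes n}(x_1^n|\hat x_1^n)$ for some function $f$ and some invertible binary symmetric channel $B$. The product sums to one over $x_1^n$ for every $\hat x_1^n$, so $f\equiv1$. The test channel then meets the lower bound of Proposition 1, and its distortion is at most $D_k$.

For $k\ge2$ and $D_k<D\le p$, therefore, no test channel satisfies (3), while every optimal one satisfies (4). The potential cannot be dropped in this range. A certificate with $\phi=0$ is also a certificate for delay one, so it proves no more than $h(p)-h(D)$.

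The example also separates Corollary 1 from the block approximations of [5]. The approximation of order $n$ is at least $H(X_1^n)/n-h(D)$. For $D\le D_k$, this exceeds $R_k(D)$ by $(\log2-h(p))/n$. Reaching accuracy $\epsilon$ in that way needs a program of size exponential in $1/\epsilon$.

### B. A Run-Length-Limited Source

Consider an event that cannot recur at once, such as a price drop from which a stock must first recover. Let $k\ge2$ and $q=1-p$. Each $1$ of the source is followed by $k-1$ forced zeros. After these, each symbol is $1$ with probability $p$ until the next $1$ occurs.

This is a Markov source of order $k-1$. For $k=2$ it is the two-state chain with no consecutive ones. It consists of independent cycles $0^n10^{k-1}$, which have probabilities $p_n=pq^n$ for $n\ge0$ and mean length $k+q/p$.

For $\lambda\ge0$, put $\tau=\beta/(1+\beta)$. Set $\eta_n=0$ for $n<0$ and
$$\eta_n=\min\Big\{p,\ \frac{\tau}{(1-\eta_{n-1})\cdots(1-\eta_{n-k+1})}\Big\}\qquad(n\ge0).$$

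**Proposition 2.** *Let the delay be $k\ge2$, and suppose that $0<p\le(1-p)^k$. Then $R_k(D)=\sup_{\lambda\ge0}[F(\lambda)-\lambda D]$ for all $D\ge0$, where*
$$F(\lambda)=\frac1{k+q/p}\Big[\lambda-\sum_{n\ge0}q^n\Big(p\log\frac p{\eta_n}+q\log\frac q{1-\eta_n}\Big)\Big]. \tag{17}$$
*If $\tau\le pq^{k-1}$, then no test channel that minimizes $I+\lambda D$ makes $(X,\hat X)$ a Markov process of finite order.*

*Proof.* By induction, $\eta_n$ is nondecreasing. Put $\Gamma_n=\prod_{i<n}(1-\eta_i)$ and $\gamma_n=\eta_n\Gamma_n$. For $n\ge0$, put $\ell_n=p_n/\gamma_n$. Then
$$\gamma_n\le\tau\,\Gamma_{n-k+1}\quad(n\ge0),\qquad\text{with equality if }\eta_n<p. \tag{18}$$
By the chain rule for relative entropy, the series in (17) equals $\sum_np_n\log\ell_n$.

*Lower bound.* Let $\tilde P$ be the source with cycle probabilities $\gamma_n$ in place of $p_n$. Define
$$\Phi_j(x^0,y_1^j)=\tilde E\Big[\prod_{t=1}^j\beta^{\,y_t(1-2X_t)}\,\Big|\,x^0\Big],$$
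and take
$$\psi=\lambda x_1+\log\frac{\tilde P(x_1|x^0)}{P(x_1|x^0)},\qquad \phi(x^0,u^0)=\log\Phi_{k-1}(x^0,\hat x_1^{k-1}).$$
Since $\mathbf 1\{x\ne y\}=x+y(1-2x)$, the sum in (5) equals $\Phi_k/\Phi_{k-1}$, evaluated at $y=\hat x$.

At most one of $X_1,\dots,X_k$ is $1$. So, with $C=\beta^{-2}-1$ and $\varepsilon_t=\tilde P(X_t=1|x^0)$,
$$\Phi_j=\beta^{\,y_1+\dots+y_j}\Big(1+C\sum_{t\le j}y_t\varepsilon_t\Big)\qquad(j\le k).$$
Number the positions in a cycle from $0$, and give the preceding forced zeros the positions $-(k-1),\dots,-1$. If $X_1$ has position $n$, then $\varepsilon_t=\gamma_{n+t-1}/\Gamma_n$ for $t\le k$. In particular, $\varepsilon_k\le\tau$ by (18).

Since $\beta(1+C\tau)=1$ and $\beta\le1$, it follows that $\Phi_k\le\Phi_{k-1}$. Thus $(\psi,\phi)$ is a certificate. The sum of $\psi$ over the cycle $0^n10^{k-1}$ is $\lambda-\log\ell_n$, so $E\psi$ is the right side of (17).

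*Upper bound.* If $\tau\ge p$, then $\eta_n=p$ for all $n\ge0$, and the all-zero reconstruction attains (17). Now let $\tau<p$. Then $\beta<1$, and $\tau\le q^k$ gives
$$(1+\beta)(1-q^k)\le1. \tag{19}$$
We construct nonnegative numbers $a_n,v_n$, for $n\ge0$, such that
$$a_n+\beta v_n=a_{n+1}+v_{n+k}, \tag{20}$$
$$a_n+\frac{v_n}\beta+\beta\sum_{j=n+1}^{n+k-1}v_j=\ell_n, \tag{21}$$
$$a_n\Gamma_n+\sum_{j=n}^{n+k-1}v_j\big(\beta\Gamma_n+(1-\beta)\Gamma_{j-k+1}\big)=q^n. \tag{22}$$

Choose $n_0$ such that $\eta_n<p$ for all $n<n_0$. Set $v_j=0$ for $j\ge n_0$ and $a_{n_0}=q^{n_0}/\Gamma_{n_0}$. Then (22) holds at $n_0$. For $n=n_0-1,\dots,0$, solve (20) and (21) for $a_n$ and $v_n$.

To obtain (22) at $n$, add $\gamma_n$ times (21) to (22) at $n+1$. Then use (20) and the identity
$$\beta\Gamma_{n+1}+\gamma_n/\beta=\beta\Gamma_n+(1-\beta)\Gamma_{n-k+1},$$
which follows from equality in (18).

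We check the signs by backward induction. Equation (22) at $n+1$ and the bound $\eta_n\le p$ give
$$a_{n+1}+\sum_{j=n+1}^{n+k}v_j\le\frac{q^{n+1}}{\Gamma_{n+1}}\le\ell_n.$$
Subtracting (20) from (21) now shows that $v_n\ge0$.

For $j<n_0$, the coefficient of $v_j$ in (22) is at most $\Gamma_{j-k+1}=(1+\beta)\gamma_j/\beta$. By (21) and the induction hypothesis, $\gamma_jv_j/\beta\le p_j$ for $j>n$, and $\gamma_nv_n/\beta\le p_n-\gamma_na_n$. Hence
$$q^n\le a_n\Gamma_n\big(1-(1+\beta)\eta_n\big)+(1+\beta)(1-q^k)\,q^n.$$
Since $\eta_n<p\le1-q^k$, inequality (19) forces $a_n\ge0$.

If some $\eta_n$ equals $p$, take $n_0$ to be the first such index and put $a_n=a_{n_0}$ for $n>n_0$. Otherwise let $n_0\to\infty$ along a subsequence on which all the $a_n$ and $v_n$ converge. This is possible because (22) bounds them. In both cases (20)–(22) hold for all $n\ge0$.

Now generate a binary sequence $Y_0,Y_1,\dots$ whose ones are at least $k$ apart. The block $Y_0^{k-1}$ is zero with probability $a_0$, and it has a single one at $j$ with probability $v_j$. These probabilities sum to one by (22) at $n=0$. Whenever $Y_{n+1}^{n+k-1}$ is zero, let $Y_{n+k}=1$ with probability $v_{n+k}/(a_{n+1}+v_{n+k})$, reading $0/0$ as $0$. In all other cases let $Y_{n+k}=0$.

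By (20) and induction, the integral of $\beta^{Y_0+\dots+Y_{n-1}}$ is $a_n$ over the event that $Y_n^{n+k-1}$ is zero. It is $v_j$ over the event that this block has its one at $j$. Let $\Delta_n$ be the Hamming distance between $Y_0^{n+k-1}$ and $0^n10^{k-1}$. Then (21) gives
$$E\beta^{\Delta_n}=\beta a_n+v_n+\beta^2\sum_{j=n+1}^{n+k-1}v_j=\beta\ell_n.$$

A cycle begins exactly $k$ steps after a $1$, so the decoder recognizes its start in time. Outputting a fresh copy of $Y$ in each cycle is therefore a strategy in (9). For this strategy, each complete cycle $0^n10^{k-1}$ contributes a factor $\beta\ell_n$ to $Z$. The two incomplete cycles change $E\log Z$ by $O(1)$. The renewal-reward theorem and (14) give
$$F(\lambda)\le\frac{\lambda-\sum_np_n\log\ell_n}{k+q/p}.$$
This proves (17).

*Infinite memory.* Let $\tau\le pq^{k-1}$. By induction, $\eta_n<p$ for all $n$, and $\eta_n$ is strictly increasing for $n\ge0$. Thus (18) is always an equality. Fix $\hat x_1^k=y_1^k$, and let $X_1$ have position $n\ge0$. Up to a positive factor that depends only on $y$, the value $K(1|x^0,u^1)$ is
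$$\frac{\eta_n}{1+C\sum_{t<k}y_t\varepsilon_t}=\tau\Big[\frac{\Gamma_n}{\Gamma_{n-k+1}}+C\tau\sum_{t=1}^{k-1}y_t\frac{\Gamma_{n+t-k}}{\Gamma_{n-k+1}}\Big]^{-1}.$$
Each ratio in the bracket is nonincreasing in $n$, and the first is strictly decreasing. So this value is strictly increasing in $n$.

Every position $n$ has positive probability, and there are finitely many words $y$. By Lemma 1(a), the backward channel of any minimizer therefore takes infinitely many values with positive probability. The backward channel of a finite-order Markov pair $(X,\hat X)$ takes only finitely many. ∎

Thus the Markov test channels of [3, Corollary 1] can fail to be optimal at every order, already for a two-state source with Hamming distortion and delay two.

## References

[1] T. Weissman and N. Merhav, "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 49, pp. 3185–3194, 2003.

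[2] R. Venkataramanan and S. S. Pradhan, "Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[3] R. Venkataramanan and S. S. Pradhan, "On evaluating the rate-distortion function of sources with feed-forward and the capacity of channels with feedback," arXiv:cs/0702009, 2007.

[4] R. Venkataramanan and S. S. Pradhan, "On computing the feedback capacity of channels and the feed-forward rate-distortion function of sources," *IEEE Trans. Commun.*, vol. 58, no. 7, 2010.

[5] I. Naiss and H. H. Permuter, "Computable bounds for rate distortion with feed forward for stationary and ergodic sources," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013. Theorem numbers refer to arXiv:1106.0895.

[6] O. Simeone and H. H. Permuter, "Source coding when the side information may be delayed," arXiv:1109.1293.

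[7] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[8] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

[9] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1147–1158, 2003.

[10] B. Huleihel, O. Sabag, Z. Aharoni, and H. H. Permuter, "The duality upper bound for finite-state channels with feedback," *IEEE Trans. Inf. Theory*, 2025.

[11] L. R. Varshney, "Inverse design of finite-state channels by dynamic measure matching," arXiv:2611.02400, 2026.

[12] P. H. Algoet and T. M. Cover, "Asymptotic optimality and asymptotic equipartition properties of log-optimum investment," *Ann. Probab.*, vol. 16, pp. 876–898, 1988.

[13] W. Bahsoun, I. V. Evstigneev, and M. I. Taksar, "Rapid paths in von Neumann–Gale dynamical systems," arXiv:0712.3353.

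[14] W. Bahsoun, I. V. Evstigneev, and M. I. Taksar, "Growth-optimal investments and numeraire portfolios under transaction costs: An analysis based on the von Neumann–Gale model," arXiv:0909.4730.

[15] T. Bousch, "La condition de Walters," *Ann. Sci. École Norm. Sup.*, vol. 34, pp. 287–311, 2001.

[16] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, pp. 412–421, 1970.
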